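# Short Proofs for Discontinuous Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gavaldà and Siegelmann proved two central theorems about analog recurrent neural networks with threshold neurons. The first says that, with easily computable real weights, these networks accept recursive languages of any prescribed difficulty in linear time and obey no computable precision bound. The second says that thresholds, zero tests and division give the same power up to a polynomial slowdown.

We give short, self-contained proofs of both. For the first we use one fixed first-order network with four neurons, in which only one weight depends on the prescribed difficulty. For the second we write down the update equations of the simulating networks directly. The slowdown is at most one step, for rational and for real weights.

## 1 Introduction

A model of computation over the real numbers depends heavily on whether it may compare numbers exactly. Recurrent neural networks are a convenient setting in which to study this dependence. In the continuous model of Siegelmann and Sontag [9, 10], each of finitely many neurons evaluates a polynomial, its *net function*, and applies the *activation function*

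$$\sigma(x)=\min(1,\max(0,x)).$$

Gavaldà and Siegelmann [4] studied the effect of adding one of the activations

$$\sigma_H(x)=\begin{cases}1&x\ge 0\\0&x<0,\end{cases}\qquad \sigma_=(x)=\begin{cases}1&x=0\\0&x\ne0,\end{cases}$$

or of allowing division in the net function. Networks with $\sigma$ and $\sigma_H$ are called *arithmetic networks*.

Two statements can be regarded as the main theorem of [4]. Theorem 3.3 gives the speed-up and the failure of precision bounds emphasized in its abstract and conclusions. Theorem 4.3, called there the main theorem of its section, gives the equivalence of the three extensions. We prove both in full, under the same numbers and without using any lemma of [4]. We do not treat that paper's further results on jump, launching and periodic functions.

Section 3 concerns the speed-up. The original proof obtains a sparse language from the Time Hierarchy Theorem and stores it using two real weights. The network is then programmed to compute the address of a bit and extract it. Our network only compares its input with a constant, much like Rabin's cut-point automaton [8]; see also the cut languages of [11].

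The constant comes from a classical observation of Specker [12]: the digits of a number $w$ can be easy to compute while those of $3w$ are hard. A binary version is stated by Friedman [3], and [5] discusses related questions. We prove the linear-time version that we need. What is new is that this observation yields the whole theorem, including the precision statement.

Section 4 concerns the equivalence. To remove division, [4] stores numerators and denominators, and treats saturation by five cases implemented with thresholds. Storing fractions in this way is standard for arithmetic circuits; see [1, 7], and [2] for circuits with division and maximum gates. We keep the fractions but replace the five cases by one identity, which uses no threshold.

To remove thresholds, one divides by a number smaller than the nonzero quantities being tested. For rational weights this is the familiar method of zero bounds [4, 7]. For real weights we retain an idea of [4]: replay a worst-case computation from a record of its saturations. In [4] the network looks up the record for its input length, parses it and interprets it, by programs whose construction is left to the reader. Here the records are played in a fixed order by a subnet that has no input and is given by two equations.

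We know of no earlier simplification of either theorem. The citations above give credit for ideas, and the proofs below do not depend on them.

## 2 Preliminaries: Machines and Networks

### 2.1 Languages and Computable Reals

Languages are subsets of $\{0,1\}^*$, and Turing machines may have several tapes. A real number is *computable in time $O(n)$* if some Turing machine prints the first $n$ bits of its fractional part in $O(n)$ steps. Every rational number has this property.

### 2.2 The Network Models

A net with $N$ neurons starts at $x(0)=0$ and evolves by

$$x_i(k+1)=\phi_i\big(\nu_i(x(k),u(k))\big),\qquad i=1,\dots,N.$$

We abbreviate this to $x_i^+=\phi_i(\nu_i)$. The input $u=(D,V)$ consists of a data line and a validation line. A string $a=a_0\dots a_{n-1}$ is presented as $u(k)=(a_k,1)$ for $k<n$ and $u(k)=(0,0)$ afterwards. Two neurons with binary values carry the output data and its validation. The answer is read when the latter first equals 1, and that moment is the running time.

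As in [4], a class of nets is denoted by a pair listing its net functions and its activations. For $W\in\{\mathbb Q,\mathbb R\}$, "$W$-poly" stands for the polynomials with coefficients, or *weights*, in $W$. A net is *first-order* if its net functions are affine. With division, a net function is a quotient of two polynomials, and no computation may divide by zero. In all these models the states lie in $[0,1]$.

We may give any non-output neuron $x_i$ an initial value $c_i\in W\cap[0,1]$. To return to the zero initial state, add a neuron $s^+=\sigma(1)$ and substitute $x_i+(1-s)c_i$ for $x_i$ in all net functions. This costs no time.

To simulate a net *with precision $p(n)$* means to truncate its weights and states to $p(n)$ fractional bits on inputs of length $n$. Under *soft acceptance* there are constants $0\le\alpha<\beta\le1$, and outputs are read as 0 when at most $\alpha$ and as 1 when at least $\beta$.

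## 3 The Speed of Arithmetic Networks

The two consequences drawn in [4] already hold for first-order nets.

**Theorem 3.1** For no computable function $r$ does precision $O(r(t(n)))$ suffice for all arithmetic nets running in time $t(n)$. This remains true for first-order nets with weights computable in time $O(n)$.

**Theorem 3.2** First-order arithmetic nets with weights computable in time $O(n)$ accept, in linear time, recursive languages whose Turing complexity exceeds any given computable bound.

Both follow from the next theorem; for the first, apply it to the function $r(2n)+1$. Its hypothesis covers every time-constructible function.

**Theorem 3.3** Let $t(n)\ge1$ be a computable integer function. There is a first-order $(\mathbb R\text{-poly},\{\sigma,\sigma_H\})$ net $\mathcal N$ with four neurons and the following properties.

1. Its weights are computable in time $O(n)$.
2. It answers at time $n+1$, hence within time $2n$ on nonempty inputs.
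3. Its language $T$ is recursive, but no Turing machine decides $T$ in time $O(t(n))$.
4. No simulation of $\mathcal N$ with precision $O(t(n))$ accepts $T$, even with soft acceptance.

**Proof.** The net compares a rational number determined by its input with a weight $w$. We print the digits of $w$, following the periodic expansion of one such rational while a Turing machine tries to predict the comparison. When the machine's time is up, we print a digit that makes it wrong.

*The net.* For $0<w<1$, let

$$x^+=\sigma(x/2+D/6),\qquad h^+=\sigma(1-V),$$
$$v^+=\sigma(1-V-h),\qquad y^+=\sigma_H(w-x-V-h),$$

with output data $y$ and output validation $v$. On an input $a$ of length $n$, the sum $V+h$ is 0 at time $n$ and 1 at all other times. Also, $x(n)$ equals

$$\operatorname{val}(a)=\frac{1}{3\cdot2^n}\sum_{k<n}a_k2^k .$$

So the net answers at time $n+1$, which proves part 2, and it accepts

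$$T=\{a:\operatorname{val}(a)\le w\}.$$

*The weight.* We write numbers in base 4. Let $d_1\dots d_r$ be a string of digits with $d_1=0$, representing the integer $J$. Then $3J+1<4^r$, and

$$0.d_1\dots d_r111\ldots=\frac{3J+1}{3\cdot4^r}=\operatorname{val}(a),\tag{1}$$

where $a$ lists the $n=2r$ bits of $3J+1$, least significant first.

Fix an effective list $M_1,M_2,\dots$ in which every Turing machine occurs infinitely often. The digits of $w$ are produced by a machine that prints $d_1=0$ and then performs the following stage for $i=1,2,\dots$

- (a) Copy the $r$ digits printed so far to a work tape.
- (b) From the copy, compute the string $a$ of (1) and the number $n\,t(n)$, where $n=2r$. Simulate $M_i$ on $a$ for exactly $n\,t(n)$ steps, letting it idle if it halts. *At every step of all this work, including bookkeeping, print a digit 1.*
- (c) Print 0 if $M_i$ has accepted, and print 2 otherwise.

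*Part 1.* A digit is printed at every step outside (a), and (a) takes $O(r)$ steps. Since (b) prints at least $n\,t(n)\ge 2r$ digits, $r$ at least doubles from stage to stage. All the copying done before the $m$th digit therefore takes $O(m)$ steps. Each digit gives two bits of $w$, and the other weights are rational.

*Part 3.* Consider stage $i$ and its string $a$. The expansions of $w$ and $\operatorname{val}(a)$ first differ at the digit printed in (c), say in position $\ell$. This digit contributes $\pm4^{-\ell}$ to their difference. All later digits together contribute at most $4^{-\ell}/3$ in absolute value. Hence

$$a\in T\iff M_i\text{ does not accept }a\text{ within }n\,t(n)\text{ steps}.\tag{2}$$

A machine running in time $O(t(n))$ halts within $n\,t(n)$ steps for all large $n$. It occurs at arbitrarily late stages, so by (2) it does not decide $T$.

The expansion of $w$ has arbitrarily long runs of 1's and infinitely many other digits, so $w$ is irrational. Its comparison with any rational is thus settled by computing enough digits, and $T$ is recursive.

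*Part 4.* Let $p(n)=O(t(n))$. Choose a stage at which $M_i$ accepts immediately, late enough that $p=p(n)\le n\,t(n)$. Its string $a$ is outside $T$ by (2), while $w$ and $\operatorname{val}(a)$ have the same truncation $\tilde w$ to $p$ bits.

Truncation leaves $h$ and $v$ unchanged and can only decrease $x$. The simulated value of $x(n)$ is thus a multiple of $2^{-p}$ that is at most $\operatorname{val}(a)$, and so it is at most $\tilde w$. The simulation outputs exactly 1. It wrongly accepts $a$, in the soft sense as well. ∎

Part 4 extends to any efficiently computable rounding rule by the argument used in [4]. Apply the theorem to $2^{n+t(n)}$. Part 3 then excludes every simulation that takes time polynomial in $n+t(n)$.

It is suggested in [4] that products of neurons are needed for these phenomena, but the net above has none. This is consistent with Koiran's bounds [6], which concern arbitrary real weights and the class P/poly. Indeed, $T$ is in P/poly, with advice $\lfloor3\cdot2^nw\rfloor$.

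## 4 Thresholds, Zero Tests, and Division

We need two lemmas. The first says that a continuous net can follow any prescribed schedule of polynomial maps. It uses the odd-digit Cantor encoding of Siegelmann and Sontag [10].

**Lemma 4.1** Let $F_1,\dots,F_m:\mathbb R^d\to\mathbb R^d$ be polynomial maps. Let $z(0),z(1),\dots$ be points of $[0,1]^d$ with $z(k+1)=F_{s_k}(z(k))$, for arbitrary indices $s_k\in\{1,\dots,m\}$. Then some $(\mathbb R\text{-poly},\sigma)$ net without input has $d$ neurons that hold $z(k)$ at every time $k$.

**Proof.** Let $r_k\in(0,1]$ have the base-$2m$ digits $2s_k-1,\ 2s_{k+1}-1,\dots$, so that $2m\,r_k=2s_k-1+r_{k+1}$. For $0\le j\le2m$, put

$$g_j(k)=\sigma(2m\,r_k-j)=\begin{cases}1&j<2s_k-1\\ r_{k+1}&j=2s_k-1\\0&j>2s_k-1.\end{cases}$$

At time $k$, the difference $\chi_s=g_{2s-2}-g_{2s}$ is 1 for $s=s_k$ and 0 for every other $s$. Therefore

$$g_j^+=\sigma\Big(2m\sum_{s=1}^m\chi_s\,g_{2s-1}-j\Big),\qquad z^+=\sigma\Big(\sum_{s=1}^m\chi_s\,F_s(z)\Big),$$

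with $\sigma$ applied coordinatewise. These equations, with initial values $g_j(0)$ and $z(0)$, define the net. ∎

The second lemma supplies a gap below zero that the net functions never enter.

**Lemma 4.2** Let $\mathcal N$ be a $(W\text{-poly},\{\sigma,\sigma_H\})$ net with net functions $P_1,\dots,P_N$. There is a $(W\text{-poly},\sigma)$ net without input that has an always positive neuron $\varepsilon$ such that, on every input to $\mathcal N$ and for all $i$ and $k$,

$$P_i(x(k),u(k))\notin(-\varepsilon(k),0).$$

**Proof.** *Rational weights.* Let $L$ be a positive common denominator of the weights, and let $d\ge1$ bound the degrees. Take

$$\varepsilon(0)=1/L,\qquad\varepsilon^+=\sigma(\varepsilon^d/L).$$

Each $1/\varepsilon(k)$ is an integer. We claim that every $P_i(x(k),u(k))$ is an integer multiple of $\varepsilon(k)$. This is clear for $k=0$. If it holds at time $k$, then each $x_i(k+1)$ is a multiple of $\varepsilon(k)$, since it is 0, 1 or the value of $P_i$. The net functions at time $k+1$ are then multiples of $\varepsilon(k)^d/L$, as claimed.

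*Real weights.* Let $\delta_k$ be the minimum of 1 and all positive numbers $-P_i(x(j),u(j))$ with $j\le k$, over all neurons and all inputs. There are only finitely many sequences $u(0),\dots,u(k)$, so $\delta_k$ exists and is positive. It is nonincreasing in $k$. We need $0<\varepsilon(k)\le\delta_k$.

Consider the following polynomial maps on points $(x,e)\in\mathbb R^{N+1}$, where $u$ ranges over $\{0,1\}^2$. We call them *moves*, and there are finitely many.

- A *step* keeps $e$ and replaces each $x_i$, simultaneously, by a chosen one of $0$, $1$, $P_i(x,u)$.
- A *store* replaces $(x,e)$ by $(0,1)$, or by $(0,-P_i(x,u))$ for a chosen $i$.

Any transition made by $\mathcal N$ is reproduced by a suitable step. So we can go from $(0,e)$ to $(0,\delta_K)$ by at most $K$ steps and one store: replay a computation that attains $\delta_K$, or simply store 1 if $\delta_K=1$.

Start at $(0,\delta_0)$ and do this for $K=1,2,4,8,\dots$ in turn. All points visited lie in $[0,1]^{N+1}$, and $e$ stays positive and never increases. The value $\delta_K$ has been stored after at most $2(1+2+4+\dots+K)<4K$ moves.

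For $k\ge1$, take the power of two $K$ with $k\le K<2k$. After $8k$ moves we have $e\le\delta_K\le\delta_k$. For $k=0$ we have $e=\delta_0$.

Now let $z(k)$ be the point reached after $8k$ moves, and apply Lemma 4.1 to the finitely many compositions of eight moves. The last coordinate of $z$ is the required neuron. ∎

We can now prove the equivalence.

**Theorem 4.3** Let $W\in\{\mathbb Q,\mathbb R\}$. A net running in time $t(n)$ in any of the following classes can be simulated in time $t(n)+1$ in each of the others.

1. $(W\text{-poly},\{\sigma,\sigma_=\})$.
2. $(W\text{-poly},\{\sigma,\sigma_H\})$.
3. $(\{W\text{-poly},\text{division}\},\sigma)$.

In particular, time in the three models is polynomially related.

**Proof.** We give a cycle of three simulations. The first two reproduce the output streams exactly, and the third delays them by one step.

**2 simulates 1.** Replace each $\sigma_=(P)$ by $\sigma_H(-P^2)$.

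**3 simulates 2.** Run the net of Lemma 4.2 alongside the given net, and replace each $\sigma_H(P)$ by

$$\sigma\Big(\frac{P+\varepsilon}{\varepsilon}\Big).$$

The divisor is positive. At every step either $P\ge0$ and both expressions equal 1, or $P\le-\varepsilon$ and both equal 0.

**1 simulates 3.** We use the identity

$$b\,\sigma(a/b)=\sigma(a)-\sigma(a-b)\qquad(a\le1,\ \ 0<b\le1).\tag{3}$$

Both sides equal $0$, $a$ or $b$ according as $a\le0$, $0\le a\le b$ or $a\ge b$.

Write the net functions of the given net as $P_i/Q$, where $Q$ is the product of the squares of the original denominators. Then $Q>0$ throughout every computation. Let $d$ bound the degrees of $Q$ and the $P_i$. In the variables $p=(p_1,\dots,p_N)$, $q$ and $u$, define the polynomials

$$A_i=c\,q^d\,P_i(p/q,u),\qquad B=c\,q^d\,Q(p/q,u).$$

Here $c>0$ is a rational number small enough that $|A_i|,|B|\le1$ on $[0,1]^{N+3}$.

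The new net has neurons $q$, $y_i$ and $y_i'$, and $p_i$ stands for $y_i-y_i'$. It starts with $q=1$ and $y_i=y_i'=0$, and updates by

$$q^+=\sigma(B),\qquad y_i^+=\sigma(A_i),\qquad (y_i')^+=\sigma(A_i-B).$$

We claim that $0<q\le1$ and $p=qx$ at all times, where $x$ is the state of the given net. This holds initially. When it holds, $(p,q,u)$ lies in the unit cube, so $A_i\le1$ and $0<B\le1$. Moreover $A_i/B=P_i(x,u)/Q(x,u)$. Thus $q^+=B$, and (3) gives

$$p_i^+=B\,\sigma(A_i/B)=q^+x_i^+,$$

which proves the claim.

Finally, for each of the two output neurons $x_i$, add an output neuron

$$o_i^+=\sigma_=(p_i-q).$$

Since $x_i$ is binary and $q>0$, we have $o_i(k+1)=x_i(k)$. ∎

Going once around the cycle gives a normal form. At the cost of one step, every arithmetic net can be replaced by one whose only discontinuous neurons are its two outputs.

For real weights, the simulation of thresholds by division is nonconstructive, as it is in [4]. The new weights record the worst-case computations of the given net.

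## 5 Conclusions

Neither theorem requires a network to run a program. The speed-up and the failure of precision bounds come from one exact comparison with a number whose digits are easy to print. The equivalence comes from identity (3) and from a gap below zero that a continuous net can generate in real time. The question raised in [4], of a constructive simulation of thresholds by division for real weights, is not settled by these proofs.

## References

[1] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, and P. B. Miltersen, "On the complexity of numerical analysis", *SIAM Journal on Computing* **38** (2009), 1987–2006.

[2] K. Etessami and M. Yannakakis, "On the complexity of Nash equilibria and other fixed points", *SIAM Journal on Computing* **39** (2010), 2531–2597.

[3] H. Friedman, "Primitive recursive reals", FOM mailing list, April 19, 2006.

[4] R. Gavaldà and H. T. Siegelmann, "Discontinuities in recurrent neural networks", *Neural Computation* **11** (1999), 715–745. Theorem numbers refer to the revised manuscript of June 9, 1998.

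[5] I. Georgiev, L. Kristiansen, and F. Stephan, "Subrecursive approximations of irrational numbers by variable base sums", arXiv:1804.05330 (2018).

[6] P. Koiran, "A weak version of the Blum, Shub & Smale model", *Journal of Computer and System Sciences* **54** (1997), 177–189.

[7] M. Mamino, "On the computing power of +, −, and ×", arXiv:1401.4879 (2014).

[8] M. O. Rabin, "Probabilistic automata", *Information and Control* **6** (1963), 230–245.

[9] H. T. Siegelmann and E. D. Sontag, "Analog computation via neural networks", *Theoretical Computer Science* **131** (1994), 331–360.

[10] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets", *Journal of Computer and System Sciences* **50** (1995), 132–150.

[11] J. Šíma and P. Savický, "Quasi-periodic β-expansions and cut languages", *Theoretical Computer Science* **720** (2018), 1–23.

[12] E. Specker, "Nicht konstruktiv beweisbare Sätze der Analysis", *Journal of Symbolic Logic* **14** (1949), 145–158.
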